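# Lifting Generic Optimality Conditions to Semidefinite Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For almost every linear objective, the maximizer over a compact convex semialgebraic set is nondegenerate and the objective decays quadratically around it. We ask whether a semidefinite representation with auxiliary variables can be chosen to inherit this behavior. Every compact representable set has one representation with a unique, strictly complementary solution for generic objectives among those whose active manifold has the largest dimension. For the remaining objectives, all representations may fail. If $1<p<2$ is rational and $n\ge2$, every representation of the nonnegative part of the $\ell_p$ ball in $\mathbf R^n$ violates strict complementarity for a fraction at least $1-2^{1-n}$ of the objectives. For each $k$ we construct a representable set in $\mathbf R^{3k+7}$, and an open set of objectives with a sharp maximizer, for which every compact lift has error bound exponent at most $2^{-k}$, and hence singularity degree at least $k$. Finally, a semialgebraic convex body in the plane has a generically strictly complementary representation exactly when its boundary has bounded curvature near each corner.

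*Key words:* semidefinite representation; strict complementarity; singularity degree; active manifold; generic; sums of squares

*MSC subject classification:* Primary: 90C22; secondary: 14P10, 90C31

## 1. Introduction.

A convex program usually reaches a semidefinite solver after a reformulation. Auxiliary variables are introduced until the feasible region $F$ is the projection of a spectrahedron, following rules such as those of Ben-Tal and Nemirovski [2]. Error bounds and local convergence theorems then rest on properties of the reformulated problem, above all on strict complementarity (Luo et al. [14], Sturm [24]).

Two kinds of genericity theorem might seem to justify that assumption. Alizadeh et al. [1] and Pataki and Tunçel [17] prove strict complementarity for generic problem data. However, the data of a reformulation are highly special: for one thing, the objective ignores the auxiliary variables. Bolte, Daniilidis, and Lewis [5] perturb only the objective, and work with $F$ itself. They prove that a generic linear objective has a nondegenerate maximizer, with quadratic decay, on a smooth active manifold. Their conclusions do not depend on how $F$ is presented, and they remark that a presentation may affect genericity in complicated ways.

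This leaves a gap between the problem that is known to be well behaved and the problem that is solved. *Does every semidefinitely representable set have some representation in which the generic optimality conditions remain true?*

The answer depends on the active manifold. Theorem 5.1 gives a single representation that works for generic objectives whose active manifold has the largest possible dimension. If the boundary of $F$ is $C^1$, this covers almost all objectives. On smaller active manifolds, reformulation can do damage that no modeling choice avoids. Strict complementarity may fail in every representation, even for a textbook constraint (Example 2.1). More seriously, Theorem 5.2 shows that the order of decay in every compact lift can be exponentially large in the dimension, on an open set of objectives. In the plane, Theorem 5.3 determines exactly when generic strict complementarity can be achieved. We do not obtain such a characterization in higher dimensions.

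Earlier work on singularity degree concerns given formulations. Sturm [24] derives error bounds from it and exhibits systems with exponentially weak bounds; see also Drusvyatskiy and Wolkowicz [7]. Recently, Pataki [16] has described all semidefinite programs that lack strict complementarity, and Hu [11] has studied the singularity degree of Shor relaxations. Results that quantify over *all* representations of a set concern their existence (Scheiderer [21], Bodirsky et al. [4]) or their size (Gouveia et al. [9], Fawzi et al. [8]). We know of no earlier result of this kind for strict complementarity or error bounds.

Our methods borrow from several sources. The passage from a lift to sums of squares is due to Gouveia et al. [9] and Scheiderer [21]. The representation in §3 is a moment relaxation in the sense of Lasserre [12]. Its analysis is related to Scheiderer's local-global principle [19] and Nie's generic finite convergence theorem [15], but we need a degree independent of the objective and a certificate of maximal rank. In §4 we use Scheiderer's tensor evaluation [22], together with the Hahn series and fractional sums of squares of Bodirsky et al. [4]. Those authors ask whether a sum of squares exists. We instead ask which exponents it must contain.

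## 2. Preliminary results.

**Notation.** Unless stated otherwise, $F\subset\mathbf R^n$ is a compact convex set with more than one point. Its support function is $\sigma_F$, its normal and tangent cones are $N_F$ and $T_F$, and
$$\ell_c(x)=\sigma_F(c)-\langle c,x\rangle .$$
The objective $c$ *decays quadratically* around a maximizer $\bar x$ if $\ell_c(x)\ge\delta|x-\bar x|^2$ on $F$ for some $\delta>0$. The maximizer is *sharp* if $\ell_c(x)\ge\delta|x-\bar x|$ on $F$. For semialgebraic geometry we refer to Bochnak et al. [3].

We use the following consequences of [5, Theorems 4.1 and 5.1].

**Theorem 2.1 (Bolte–Daniilidis–Lewis).** *If $F$ is semialgebraic, there is a dense open semialgebraic set $G\subset\mathbf R^n$ such that each $c\in G$ has a unique maximizer $x_c$, with quadratic decay, lying on an active manifold $\mathcal M_c$ of dimension $n-\dim N_F(x_c)$. This manifold can be chosen locally independent of $c$. The map $c'\mapsto x_{c'}$ sends every small neighborhood of $c$ onto a neighborhood of $x_c$ in $\mathcal M_c$.*

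A *representation* of $F$ consists of affine maps $A\colon\mathbf R^N\to\mathbf S^m$ and $\pi\colon\mathbf R^N\to\mathbf R^n$ such that
$$F=\pi(S),\qquad S=\{z: A(z)\succeq0\}.$$
Here $\mathbf S^m$ is the space of real symmetric matrices of order $m$. Linear equations are allowed, since they can be eliminated. We write $A'$ and $\pi'$ for the linear parts. The representation is *compact* if $S$ is compact, and *regular* if in addition $A(z)\succ0$ for some $z$.

The *lifted problem* maximizes $\langle c,\pi z\rangle$ over $S$. We denote its solution set by $S_c$, and put $\operatorname{gap}(z)=\ell_c(\pi z)$. A *certificate* for an affine function $\ell$ on $\mathbf R^n$ is a matrix $Z\succeq0$ with
$$\langle Z,A(z)\rangle=\ell(\pi z)\quad\text{for all }z\in\mathbf R^N .$$
Certificates for $\ell_c$ are the dual optimal solutions with no duality gap. The representation is *strictly complementary at $c$* if $A(\bar z)+Z\succ0$ for some $\bar z\in S_c$ and some certificate $Z$ for $\ell_c$. In a suitable orthonormal basis we then have
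$$A(\bar z)=\begin{pmatrix}A_1&0\\0&0\end{pmatrix},\qquad Z=\begin{pmatrix}0&0\\0&Z_2\end{pmatrix},\qquad A_1\succ0,\quad Z_2\succ0. \tag{1}$$

The next three lemmas are routine.

**Lemma 2.1 (Certificates).** *In a regular representation, every affine function nonnegative on $F$ has a certificate. If it is positive on $F$, it has a positive definite certificate.*

**Proof.** For any affine function $h$ on $\mathbf R^N$, strong duality gives $h-\min_Sh=\langle Z,A(\cdot)\rangle$ with $Z\succeq0$. Adding these identities for a nonconstant $h$ and for $-h$ expresses a positive constant in the same form. Hence every $h$ that is nonnegative on $S$ has this form. For the last claim, take $h=\ell\circ\pi-\varepsilon\operatorname{tr}A$ and add $\varepsilon I$ to the resulting matrix. □

**Lemma 2.2 (Regularization).** *Any representation of $F$ can be replaced by a regular one that is strictly complementary wherever the original is. If $S$ is compact, it is left unchanged.*

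**Proof.** Restrict $z$ to the affine hull of $S$, and compress $A$ and all certificates to the orthogonal complement of the common kernel of the matrices $A(z)$, $z\in S$. This gives strict feasibility and preserves strict complementarity.

Now suppose $S$ has a recession direction $d\ne0$, and let $D=A'(d)\succeq0$. Since $F$ is bounded, $\pi'd=0$. Every certificate is therefore orthogonal to $D$, so is supported on $\ker D$. Compress $A$ to $\ker D$ and factor out the direction $d$. Strict feasibility and strict complementarity persist.

If the compressed matrix is positive definite at $z$, then $A(z+td)\succ0$ for large $t$, so $\pi z\in F$. Such points are dense in the new spectrahedron and $F$ is closed, so we still have a representation of $F$. Each step lowers $N$, so the process ends with a compact spectrahedron. □

**Lemma 2.3 (Lifted Quadratic Decay).** *If a regular representation is strictly complementary at $c$ and $S_c=\{\bar z\}$, then $\operatorname{gap}(z)\ge\delta|z-\bar z|^2$ on $S$ for some $\delta>0$.*

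**Proof.** Use the blocks in (1). On $S$ we have $A_{22}=O(\operatorname{gap})$, and hence $A_{12}=O(\operatorname{gap}^{1/2})$. Any point near $\bar z$ at which both blocks vanish is optimal. Thus the affine map $(A_{12},A_{22})$ vanishes only at $\bar z$, and its norm bounds a positive multiple of $|z-\bar z|$. □

Our first obstruction comes from the fact that the semidefinite cone has nonempty second-order tangent sets (Bonnans and Shapiro [6]). Strict complementarity transmits this property to $F$.

**Proposition 2.1 (Second-Order Tangency).** *Suppose $c$ has a unique maximizer $\bar x$, and some representation of $F$ is strictly complementary at $c$. Then every $v\in T_F(\bar x)$ satisfies*
$$\operatorname{dist}(\bar x+tv,F)=O(t^2)\quad\text{as }t\downarrow0 .$$

**Proof.** We may assume regularity and use (1). The cone $T=\{d:A'_{22}(d)\succeq0\}$ contains $S-\bar z$. Since $\langle Z_2,A'_{22}(d)\rangle=-\langle c,\pi'd\rangle$, we have $\|A'_{22}(d)\|\le C|\pi'd|$ on $T$.

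Suppose $d_i\in T$ and $\pi'd_i$ converges. The pairs $(\pi'd_i,A'_{22}(d_i))$ are bounded and lie in the range of a linear map. Any cluster point therefore has the form $(\pi'd,A'_{22}(d))$ with $d\in T$. Hence $\pi'(T)$ is closed, and so contains $T_F(\bar x)$.

Write $v=\pi'd$ with $d\in T$, choose $z^\circ$ with $A(z^\circ)\succ0$, and consider $z_t=\bar z+td+Rt^2(z^\circ-\bar z)$. Then
$$A_{11}(z_t)=A_1+O(t),\quad A_{12}(z_t)=tA'_{12}(d)+O(t^2),\quad A_{22}(z_t)\succeq Rt^2A_{22}(z^\circ).$$
For a large fixed $R$, the Schur complement shows that $z_t\in S$ for small $t>0$. Finally, $\pi z_t=\bar x+tv+O(t^2)$. □

**Example 2.1 (The Nonnegative $\ell_p$ Ball).** Let $n\ge2$ and let $p\in(1,2)$ be rational. The set
$$F=\{x\in\mathbf R^n: x\ge0,\ \|x\|_p\le1\}$$
is representable with second-order cones [2]. Suppose the entries of $c$ are nonzero and not all of one sign. The unique maximizer satisfies $\|\bar x\|_p=1$, and $\bar x_i=0$ whenever $c_i<0$. For such an index, $\|\bar x+te_i\|_p=(1+t^p)^{1/p}$, so $\operatorname{dist}(\bar x+te_i,F)$ has exact order $t^p$. Thus $e_i$ is a tangent vector violating the conclusion of Proposition 2.1.

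Consequently no representation of $F$ is strictly complementary at $c$. A standard Gaussian objective has this sign pattern with probability $1-2^{1-n}$. □

## 3. Semialgebraic sets and sums of squares.

We now construct good representations. The first step replaces a compact semialgebraic set by an algebraic subset of a sphere. An *orbit* in $\mathbf R^r$ will mean an orbit of the group of coordinate sign changes.

**Lemma 3.1 (Spherical Model).** *Let $Y$ be a nonempty compact semialgebraic set. There are a real algebraic subset $X$ of a unit sphere in some $\mathbf R^r$, invariant under sign changes, and a surjection $X\to Y$ whose components are affine in $\xi_1^2,\dots,\xi_r^2$ and whose fibers are orbits.*

**Proof.** By the finiteness theorem [3, Theorem 2.7.2], we can write $Y=\bigcup_a\bigcap_b\{p_{ab}\ge0\}$ with finitely many polynomials $p_{ab}$. Associate with $y\in Y$ the numbers
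$$w_i=\varepsilon(y_i+R),\qquad w_{ab}^\pm=\varepsilon\max\{\pm p_{ab}(y),0\},$$
and one more coordinate that makes the sum equal to one. For large $R$ and small $\varepsilon$, all coordinates are nonnegative. The image of $Y$ is exactly the set of $w\ge0$ with coordinate sum one that satisfy
$$w_{ab}^+w_{ab}^-=0,\qquad w_{ab}^+-w_{ab}^-=\varepsilon p_{ab}(y),\qquad\prod_a\sum_bw_{ab}^-=0,$$
where $y_i=w_i/\varepsilon-R$. Substitute a square for each coordinate of $w$. □

We need the real Nullstellensatz in its uniform version (Lombardi et al. [13]). If $s$ polynomials $h_i$ of degree at most $D$ in $r$ variables have no common real zero, then $1+\sigma=\sum_ib_ih_i$, where $\sigma$ is a sum of squares and all degrees are bounded in terms of $r,s,D$.

**Lemma 3.2 (Uniform Division).** *Let $h_1,\dots,h_s\in\mathbf R[\xi_1,\dots,\xi_r]$ have degree at most $D$. Suppose they have at most $2^r$ common real zeros, and their gradients span $\mathbf R^r$ at each one. If $p$ has degree at most two and vanishes at these zeros, then*
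$$(1+\sigma)p=\sum_ib_ih_i ,$$
*where $\sigma$ is a sum of squares and all degrees are bounded in terms of $r,s,D$.*

**Proof.** At a common zero $a$, choose a vector $H$ of $r$ of the polynomials with independent gradients. Write $H(\xi)=M(\xi)(\xi-a)$, where $M$ is a polynomial matrix of degree less than $D$. Then $w_a=\det M$ is nonzero at $a$.

Cramer's rule puts each $w_a\cdot(\xi_j-a_j)$, and hence $w_ap$, in the ideal of the $h_i$, with bounded degrees. The polynomials $h_i$ and $w_a$ together have no common real zero. Apply the Nullstellensatz to them and multiply by $p$. □

**Proposition 3.1 (Lifting at Generic Extreme Points).** *Suppose $F$ is representable. Let $E$ be the closure of its set of extreme points, and let $d=\dim E$. There are a regular representation and a semialgebraic set $E_0\subset E$, with $\dim(E\setminus E_0)<d$, having the following property. Whenever $c$ decays quadratically around a point of $E_0$, the lifted problem has a unique solution and is strictly complementary.*

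**Proof.** *Step 1. An algebraic cover of $E$.* Start with any regular representation, and choose a semialgebraic map $z\colon E\to S$ with $\pi z(x)=x$. Let $Y$ be the closure of the graph of the bounded map $V(x)=A(z(x))^{1/2}$. Lemma 3.1 gives an algebraic set $X$ of dimension $d$ and a polynomial surjection $\varphi\colon X\to E$.

If an affine function $\ell\ge0$ on $F$ has certificate $Z$, then $\ell(x)=\|Z^{1/2}V(x)\|^2$ on $E$, in the Frobenius norm. Passing to the closure gives
$$\ell\circ\varphi=|u|^2\quad\text{on }X, \tag{2}$$
where $u$ is a vector of $m^2$ polynomials of degree at most two.

Fix generators $q_i$ of the ideal $I(X)$ of polynomials vanishing on $X$. Their Jacobian has rank $r-d$ outside a subset $X_{\rm sing}$ of dimension less than $d$ [3, §3.3]. Let $\xi(x)$ be the point of $X$ above $(x,V(x))$ with nonnegative coordinates.

By stratification, we can choose a semialgebraic $C^1$ manifold $E_0$ of dimension $d$, open in $E$ and with $\dim(E\setminus E_0)<d$, that misses $\varphi(X_{\rm sing})$ and on which $\xi(\cdot)$ is $C^1$. For $x\in E_0$, continuity of $V$ shows that $\varphi^{-1}(x)$ is the orbit of $\xi(x)$.

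*Step 2. A certificate of bounded degree.* Suppose $c$ decays quadratically around $\bar x\in E_0$, and take $u$ as in (2) for $\ell_c$. The common real zeros of $u$ and the $q_i$ form the orbit $O$ of $a=\xi(\bar x)$.

Through each point of $O$ passes a $C^1$ section of $\varphi$ over $E_0$, obtained from $\xi(\cdot)$ by sign changes. Its tangent space has dimension $d$, so it equals the common kernel of the differentials $dq_i$. Quadratic decay and (2) show that $du$ is injective on this space. Thus Lemma 3.2 applies.

Define $p_j=\xi_j^2-a_j^2$ if $a_j\neq0$, and $p_j=\xi_j$ otherwise. For each $p=p_j$ we obtain $(1+\sigma)p=\langle b,u\rangle$ on $X$, with degrees bounded independently of $c$. Hence, on $X$,
$$C\,\ell_c\circ\varphi-p^2=(C-|b|^2)|u|^2+\big(|b|^2|u|^2-\langle b,u\rangle^2\big)+(2\sigma+\sigma^2)p^2. \tag{3}$$
The last term is a sum of squares, and so is the middle term, by Lagrange's identity. For the first term, consider
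$$\Theta_D=\frac1{D+1}\sum_{i=0}^D|\xi|^{2i}.$$
This polynomial equals one on $X$, and is a positive combination of the squares of all monomials of degree at most $D$. Therefore $C\Theta_D-|b|^2$ is a sum of squares if $D\ge\deg b$ and $C$ is large.

Summing (3) over $j$, we find an integer $L\ge2$, *independent of $c$*, and some $\varepsilon>0$ such that $\ell_c\circ\varphi-\varepsilon\sum_jp_j^2$ agrees on $X$ with a sum of squares of polynomials of degree at most $L$.

Let $I_D$ be the space of polynomials of degree at most $D$ that vanish on $O$. It is spanned by the products $\xi^\alpha p_j$ of degree at most $D$. Indeed, division by the $p_j$ does not raise degrees, and a remainder vanishing on the product set $O$ is zero.

Now replace each $p_j^2$ by $p_j^2\Theta_{L-\deg p_j}$. This gives a positive semidefinite Gram matrix $Z$, indexed by the monomials of degree at most $L$, which represents $\ell_c\circ\varphi$ on $X$ and satisfies
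$$\operatorname{range}Z\supset I_L. \tag{4}$$

*Step 3. The representation.* Consider the affine space of linear functionals $\lambda$ on polynomials of degree at most $2L$ that satisfy $\lambda(1)=1$, annihilate the elements of $I(X)$ of degree at most $2L$, and are invariant under sign changes. Let $M(\lambda)$ be the matrix of the form $(f,g)\mapsto\lambda(fg)$ on polynomials of degree at most $L$.

The set $\{\lambda:M(\lambda)\succeq0\}$ is compact, because $\lambda(\Theta_L)=1$ bounds the diagonal of $M(\lambda)$. Its image under $\lambda\mapsto\lambda(\varphi)$ lies in $F$, by (2). The image contains $E$, since averaging over any orbit in $X$ gives a feasible functional. By convexity we have a compact representation of $F$, in which the matrix $Z$ of Step 2 is a certificate for $\ell_c$.

The average $\bar\lambda$ over $O$ is optimal, and $\ker M(\bar\lambda)=I_L$. Hence (4) gives $M(\bar\lambda)+Z\succ0$.

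If $\lambda$ is any optimal solution, then $M(\lambda)Z=0$. By (4), $\lambda(fg)=0$ whenever $f\in I_L$ and $\deg g\le L$. These products span $I_{2L}$. The average of a polynomial $f$ over all sign changes takes the constant value $\bar\lambda(f)$ on $O$, so invariance gives $\lambda=\bar\lambda$. Lemma 2.2 completes the proof. □

## 4. A rigid sum of squares.

We next construct a set whose representations must all contain a slowly vanishing quantity that is invisible in the set itself.

Fix $k\ge1$ and let $q=k+2$. Define binomials
$$f_1=1+s,\qquad f_2=1-s,\qquad f_j=\frac{1-2s^{2^{j-2}}}{\sqrt2}\quad(3\le j\le q).$$
We abbreviate these as $f_j=\alpha_j+\beta_js^{e_j}$, where $e_j=2^{i(j)}$ and $i(j)=\max\{j-2,0\}$. Their complex roots are nonzero and simple, and no two of the binomials share a root. The sum of their squares telescopes, so
$$P(s,w):=\sum_{j=1}^q(f_j(s)-w_j)^2=2+\frac k2+2s^{2^{k+1}}+\sum_{j=1}^q\big(w_j^2-2\alpha_jw_j-2\beta_js^{e_j}w_j\big). \tag{5}$$

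A *fractional polynomial* is a finite real linear combination of monomials with rational exponents, viewed as a function on the open positive orthant.

**Lemma 4.1 (Rigidity).** *If $P$ is a sum of squares of fractional polynomials, then one of them contains the monomial $s$.*

**Proof.** Let $u$ be one of the fractional polynomials. Its exponents lie in half the Newton polytope of $P$; this is Reznick's theorem [18], after clearing denominators and negative powers. Consequently
$$u=\sum_\nu g_\nu(s)w^\nu,$$
where $\nu$ ranges over finitely many points of the simplex $\{\nu\ge0,\ \sum_j\nu_j\le1\}$, and $g_\nu$ is constant when $\sum_j\nu_j=1$.

For small $s>0$, each $f_j(s)$ is positive and $P(s,f(s))=0$. Hence $\sum_\nu g_\nu(s)f(s)^\nu=0$. Continue this identity analytically along a loop that winds once around a root of $f_j$, and has winding number zero about the origin and all the other roots. The term indexed by $\nu$ is multiplied by $e^{2\pi i\nu_j}$. By independence of characters, the sum over each class of $\nu$ modulo $\mathbf Z^q$ vanishes separately.

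Two distinct points of the simplex are congruent only if both are vertices. Thus $g_\nu=0$ unless $\nu$ is a vertex, and so
$$u=\sum_j\lambda_j\big(w_j-f_j(s)\big)$$
for some $\lambda\in\mathbf R^q$. Comparing the terms of $P$ that are quadratic in $w$ shows that the matrices $\lambda\lambda^T$, taken over all the squares, sum to the identity. Some $u$ therefore has $\lambda_1\ne\lambda_2$. The coefficient of $s$ in this $u$ is $\lambda_2-\lambda_1$. □

Introduce variables $y_0,\dots,y_{k+1}$ and $a,b,d\in\mathbf R^q$, and write $x=(y_{k+1},a,b,d)\in\mathbf R^{3k+7}$. Let $F_k$ be the projection onto $x$ of the spectrahedron
$$0\le x\le1,\qquad H_j:=\begin{pmatrix}1&y_{i(j)}&a_j\\y_{i(j)}&y_{i(j)+1}&b_j\\a_j&b_j&d_j\end{pmatrix}\succeq0\quad(1\le j\le q). \tag{6}$$
This spectrahedron is compact, since $y_i^2\le y_{i+1}$. Taking $y_i=s^{2^i}$ shows that $F_k$ contains the points
$$x(s,w)=\big(s^{2^{k+1}},(w_j)_j,(s^{e_j}w_j)_j,(w_j^2)_j\big)\qquad(s,w_j\in[0,1]).$$
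Every objective $c$ with negative entries has the origin as a sharp maximizer over $F_k$.

For a positive vector $t=(t_0,\dots,t_q)$, put $v_j=(\alpha_j,\beta_jt_0^{-e_j},-t_j^{-1})$. In the sum $\sum_jv_j^TH_jv_j$, the variables $y_0,\dots,y_k$ cancel by the same telescoping as in (5). The sum is therefore an affine function $h_t(x)$, nonnegative on $F_k$, with
$$h_t(0)=2+\frac k2,\qquad h_t(x(s,w))=P\Big(\frac s{t_0},\frac{w_1}{t_1},\dots,\frac{w_q}{t_q}\Big). \tag{7}$$

Given any compact representation and any objective $c$, choose $\bar z$ in the relative interior of $S_c$. Let $K=\ker A(\bar z)$, and let $\theta(z)$ be the trace of the compression of $A(z)$ to $K$. The function $\theta$ is affine, nonnegative on $S$, and zero on $S_c$.

**Proposition 4.1 (Exponent Bound).** *Consider any compact representation of $F_k$ and any $c$ with negative entries. If $\theta\le C\operatorname{gap}^\gamma$ on $S$ for a rational $\gamma>0$, then $\gamma\le2^{-k}$.*

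**Proof.** The first step of Lemma 2.2 changes neither $S$ nor $\theta$, so we may assume regularity. Choose an orthonormal basis adapted to $K^\perp\oplus K$, and speak accordingly of *upper* and *lower* rows.

*Step 1. Bounds on the factors.* Every certificate $Z$ for $h_t$ satisfies $\langle Z,A(\bar z)\rangle=h_t(0)$. By (7), its upper diagonal block is bounded independently of $t$. Hence there is a real constant $C_1$ for which the following statements hold.

(a) For all $s,w_j\in(0,1]$ there are $z$ and $V$ with $\pi z=x(s,w)$ and $A(z)=VV^T$. The entries of $V$ are bounded by $C_1$, and those in the lower rows by $C_1|x(s,w)|^{\gamma/2}$.

(b) For all $t>0$ there is a matrix $W$ such that $WW^T$ is a certificate for $h_t$. The entries in its upper rows are bounded by $C_1$.

*Step 2. Hahn series.* Choose real numbers $\rho_1,\dots,\rho_q>2^{k+1}$ such that $1,\rho_1,\dots,\rho_q$ are linearly independent over $\mathbf Q$. Let $\Delta$ be the rational span of these $q+1$ numbers. The field of real series in a positive infinitesimal $\varepsilon$, with well-ordered support in $\Delta$, is real closed (see [4, §2]). By Tarski's transfer principle, (a) and (b) hold over this field.

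Apply (a) with $s=\varepsilon$ and $w_j=\varepsilon^{\rho_j}$. Since $|x(s,w)|$ has order $\varepsilon^{2^{k+1}}$, we obtain a matrix $V(\varepsilon)$ whose exponents are nonnegative in the upper rows and at least $\gamma2^k$ in the lower rows.

Apply (b) in a second copy of the field, with variable $\eta$, taking $t_0=\eta$ and $t_j=\eta^{\rho_j}$. We obtain a matrix $W(\eta)$ whose exponents are nonnegative in the upper rows.

Both fields embed in the ring of series in $\varepsilon$ and $\eta$ supported on a product of two well-ordered sets. The certificate identity is a finite list of linear equations, one for the constant term and one for each coordinate of $z$. We may therefore evaluate it at $z(\varepsilon)$ in this ring. With $U=V(\varepsilon)^TW(\eta)$ and $\tau=\varepsilon/\eta$, equation (7) gives
$$\sum_{i,j}U_{ij}^2=P(\tau,\tau^{\rho_1},\dots,\tau^{\rho_q}). \tag{8}$$

*Step 3. Terms of lowest degree.* Give $\varepsilon^\alpha\eta^\beta$ the degree $\alpha+\beta$. The sum of two well-ordered sets is well ordered, and each of its elements has only finitely many decompositions. Thus every nonzero series has a lowest homogeneous component, which is a finite sum.

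Let $\mu$ be the least degree occurring in $U$. The component of degree $2\mu$ on the left of (8) is a sum of squares of finite real sums, not all zero, so it is nonzero. The right side is homogeneous of degree zero. Hence $\mu=0$, and
$$P(\tau,\tau^{\rho_1},\dots,\tau^{\rho_q})=\sum_{i,j}u_{ij}(\tau)^2,$$
where $u_{ij}$ is the component of degree zero of $U_{ij}$.

A monomial $\tau^\alpha=\varepsilon^\alpha\eta^{-\alpha}$ in $u_{ij}$ arises from a product of entries in the same row of $V$ and of $W$. An upper row forces both $\alpha\ge0$ and $-\alpha\ge0$. A lower row forces $\alpha\ge\gamma2^k$. So every nonzero exponent is at least $\gamma2^k$.

By rational independence, the last identity expresses $P(s,w)$ as a sum of squares of fractional polynomials, with $\tau$ corresponding to $s$. Lemma 4.1 shows that the exponent $\alpha=1$ occurs. Therefore $\gamma2^k\le1$. □

## 5. Main results.

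We begin with the positive answer. Let $G$ be as in Theorem 2.1, and let $d^*$ be the largest dimension of an active manifold $\mathcal M_c$ with $c\in G$.

**Theorem 5.1 (Generic Lifting).** *Let $F$ be a compact, semidefinitely representable set with more than one point. There are a regular representation of $F$ and a dense open semialgebraic set $G'\subset G$ such that, for every $c\in G'$ with $\dim\mathcal M_c=d^*$,*

(i) *the lifted problem has a unique solution;*

(ii) *strict complementarity holds;*

(iii) *the objective decays quadratically over the lifted feasible region.*

*These objectives form a nonempty open set. If all generic active manifolds have the same dimension, as they do when $F$ has nonempty interior and $C^1$ boundary, the set is also dense.*

**Proof.** Exposed points are dense among extreme points, by Straszewicz's theorem. Each exposed point is a limit of maximizers $x_c$ with $c\in G$. Hence the set $E$ of Proposition 3.1 is the closure of $\{x_c:c\in G\}$, and Theorem 2.1 gives $\dim E=d^*$.

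Consider the semialgebraic set of $c\in G$ with $\dim\mathcal M_c=d^*$ and $x_c\notin E_0$. It has empty interior, since otherwise Theorem 2.1 would place a $d^*$-dimensional manifold inside $E\setminus E_0$. Remove its closure from $G$ to obtain $G'$. Proposition 3.1 and Lemma 2.3 now give (i)–(iii).

The dimension of $\mathcal M_c$ is locally constant, which gives openness. For a $C^1$ boundary the normal cones are rays, so this dimension is always $n-1$. □

The proof gives no useful bound on the size of the representation.

Theorem 5.1 shows that failure in all representations cannot occur for almost all objectives. The next result shows that it can occur with probability arbitrarily close to one, and with arbitrary severity.

The *singularity degree* of the lifted problem is the least number of facial reduction steps needed for the system $A(z)\succeq0$, $\operatorname{gap}(z)=0$. If it equals $j$ and $S$ is compact, then Sturm's theorem [24] gives $\operatorname{dist}(z,S_c)\le C\operatorname{gap}(z)^{2^{-j}}$ on $S$. The *central path* $z(\mu)$ of a regular representation maximizes $\langle c,\pi z\rangle+\mu\log\det A(z)$.

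**Theorem 5.2 (Unavoidable Loss of Decay).** *Let $k\ge1$, and let $F=F_k\subset\mathbf R^{3k+7}$, a compact set with a representation of size $O(k)$. Every objective $c$ with negative entries has a sharp maximizer over $F$, and yet has the following properties.*

(i) *No representation of $F$ is strictly complementary at $c$.*

(ii) *For every compact representation there is $\kappa>0$ such that, for all small $\mu>0$,*
$$\max\{\operatorname{dist}(z,S_c):z\in S,\ \operatorname{gap}(z)\le\mu\}\ge\kappa\mu^{2^{-k}}.$$
*In particular, the singularity degree is at least $k$.*

(iii) *For every regular representation there is $\kappa>0$ such that $\operatorname{dist}(z(\mu),S_c)\ge\kappa\mu^{2^{-k}}$ for all small $\mu>0$.*

*Moreover, for each $r\ge1$ there is a compact representable set in $\mathbf R^{r(3k+7)}$ for which* (i)–(iii) *hold on an open set of objectives of standard Gaussian measure at least $1-(2/3)^r$.*

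**Notes.** The exponent is correct for $F_k$ up to a factor of two: the representation (6) satisfies $\operatorname{dist}(z,S_c)\le C\operatorname{gap}(z)^{2^{-k-1}}$. The slow convergence is confined to the auxiliary variables, because the maximizer in $F_k$ is sharp.

Some boundedness is needed in (ii). Adjoin to (6) a new variable $R\ge0$ and the constraint $|z|^2\le R\sum_ix_i$. The projection is unchanged, and quadratic decay now holds on every bounded subset of the lift.

**Proof.** For a compact representation, define
$$\psi(\mu)=\max\{\theta(z):z\in S,\ \operatorname{gap}(z)\le\mu\}.$$
This function is bounded and semialgebraic. For small $\mu>0$ it is therefore either zero or asymptotic to a positive multiple of a rational power of $\mu$. Since $\theta(z)\le\psi(\operatorname{gap}(z))$, Proposition 4.1 yields
$$\psi(\mu)\ge\kappa\mu^{2^{-k}}\quad\text{for all small }\mu>0. \tag{9}$$
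We deduce all three assertions from (9).

For (i), Lemma 2.2 lets us assume regularity. The range of a strictly complementary certificate contains $K$. This would give $\theta\le C\operatorname{gap}$ on $S$, contradicting (9).

For (ii), the affine function $\theta$ vanishes on $S_c$, so $\theta(z)\le C\operatorname{dist}(z,S_c)$. The statement about singularity degree follows from Sturm's bound.

For (iii), the optimality condition for $z(\mu)$ reads
$$\langle A(z(\mu))^{-1},A(z)\rangle=m+\frac{\operatorname{gap}(z)-\operatorname{gap}(z(\mu))}{\mu}.$$
If $z\in S$ and $\operatorname{gap}(z)\le\mu$, it follows that $A(z)\preceq(m+1)A(z(\mu))$. Hence $\theta(z(\mu))\ge\psi(\mu)/(m+1)$, which proves (iii).

For the last claim, dilate the space of objectives in the directions orthogonal to $(1,\dots,1)$. The image of the open negative orthant increases to a half-space as the dilation factor grows. Thus some invertible linear image $\tilde F$ of $F_k$ satisfies (9), in every compact representation, on an open cone $\mathcal C$ of Gaussian measure greater than $1/3$.

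Take the product of $r$ copies of $\tilde F$, and suppose one component of $c$ lies in $\mathcal C$. Given a compact representation of the product, impose the linear equations stating that all the other components are optimal. We obtain a compact representation of $\tilde F$ with the same solution set, on which $\theta$ and the gap are the restrictions of the original functions. So (9) holds for the product. The probability that no component lies in $\mathcal C$ is at most $(2/3)^r$. □

We finish with the plane, where every convex semialgebraic set is representable (Scheiderer [20]). A *corner* is a boundary point with a two-dimensional normal cone. The boundary of a compact convex semialgebraic set is analytic outside finitely many points, so its curvature is defined on a punctured neighborhood of each corner.

**Theorem 5.3 (Plane Sets).** *Let $F\subset\mathbf R^2$ be compact, convex, and semialgebraic, with nonempty interior.*

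(i) *If the boundary has bounded curvature near every corner, then $F$ has a regular representation that is strictly complementary at all $c$ outside finitely many rays.*

(ii) *If the curvature is unbounded near a corner $v$, then no representation is strictly complementary at any $c\in\operatorname{int}N_F(v)$.*

**Proof.** Consider a curved side of a corner. In suitable affine coordinates, the corner is the origin and the side is
$$\Gamma=\{(x,g(x)):0\le x\le a\},$$
with $F$ lying above its tangent lines. Here $g(x)=\alpha x^p+\cdots$ is a Puiseux series with $\alpha>0$ and $p>1$. The curvature is bounded exactly when $p\ge2$. The distance from $(t,0)$ to $F$ has exact order $t^p$, so Proposition 2.1 proves (ii).

To prove (i), we use homogenization. A regular representation of a set $\Omega$ gives a representation of the cone $\mathbf R_+(\{1\}\times\Omega)$ through the inequality $\tau A(0)+A'(z)\succeq0$. Indeed, a certificate for the constant one forces $\tau\ge0$, and compactness forces $z=0$ when $\tau=0$. Certificates for affine functions become certificates for their homogenizations.

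*Step 1. An auxiliary arc.* Suppose $p\ge2$. We define a function $w(x)$ and a matrix $Q(x,y,w)$, in two cases.

*Case A:* $g(x)=\alpha x^2-\beta x^{e}+\cdots$ with $\beta>0$ and $2<e<3$. Take
$$w(x)=\sqrt{g(x)},\qquad Q=\begin{pmatrix}1&w\\w&y\end{pmatrix}.$$
As a function of $\rho=g(x)/x$, the ratio $w(x)/x$ equals $\sqrt\alpha-\beta'\rho^{e-2}+\cdots$ with $\beta'>0$. Its second derivative is positive for small $\rho>0$.

*Case B:* all other series with $p\ge2$. For a large constant $\lambda>0$, take
$$w(x)=\frac{x^2}{1+\lambda x},\qquad Q=\begin{pmatrix}1+\lambda x&x\\x&w\end{pmatrix}.$$
As a function of $\rho=w(x)/x$, the ratio $g(x)/x$ has one of the expansions
$$\alpha\rho^{p-1}+\cdots\ \ (p>2),\qquad\alpha\rho+\beta\rho^{e-1}+\cdots\ \ (\beta>0,\ 2<e<3),\qquad\alpha\rho+(\alpha\lambda+\beta)\rho^2+\cdots.$$
Again the second derivative is positive for small $\rho>0$.

Shrink $a$ accordingly. In both cases the arc $\omega(x)=(g(x)/x,w(x)/x)$ extends continuously to $x=0$, and is convex with nonzero curvature for $0<x\le a$. Let $\Omega$ be its convex hull. Proposition 3.1 gives a regular representation of $\Omega$ that is strictly complementary for the supporting lines at all but finitely many points of the arc.

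*Step 2. A representation of $\operatorname{conv}\Gamma$.* Consider the system
$$Q(x,y,w)\succeq0,\qquad(x,y,w)\in\mathbf R_+(\{1\}\times\Omega). \tag{10}$$
It is satisfied by the points $\zeta(x)=(x,g(x),w(x))$, at which $Q$ has rank one.

For $0<t\le a$, let $h_t=y-g(t)-g'(t)(x-t)$, and note that $h_t(0)>0$. Let $Z_t\succeq0$ be the rank-one matrix with $Z_tQ(\zeta(t))=0$ and upper left entry $h_t(0)$. Then
$$R_t=h_t-\langle Z_t,Q\rangle$$
is a linear form in $(x,y,w)$. Both terms vanish to second order along $\zeta$ at $t$, and hence so does $R_t(1,\omega(\cdot))$.

In Case A the coefficient of $w$ in $R_t$ is positive, and in Case B the coefficient of $y$ is one. By Step 1, the function $R_t(1,\cdot)$ is therefore nonnegative on $\Omega$ and defines its supporting line at $\omega(t)$. Thus (10) implies every inequality $h_t\ge0$. It also implies $y\le xg(a)/a$. These inequalities define $\operatorname{conv}\Gamma$, so (10) represents this set.

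We have $Q(\zeta(t))+Z_t\succ0$. By the choice of the representation of $\Omega$, the system (10) is strictly complementary for $h_t$, for all but finitely many $t$.

Now let $c\in\operatorname{int}N_F(0)$. The linear form $\ell_c$ is at least $\delta x$ on $\Gamma$ for some $\delta>0$, so $\ell_c-\varepsilon Q_{22}$ is positive on $\{1\}\times\Omega$ for small $\varepsilon>0$. By Lemma 2.1 it has a positive definite certificate. The remaining term $\varepsilon Q_{22}$ has certificate $\operatorname{diag}(0,\varepsilon)$, which complements $Q(0)=\operatorname{diag}(1,0)$. So (10) is strictly complementary at $c$ as well. By Lemma 2.2, we may replace it by a regular representation.

*Step 3. Gluing.* Divide the boundary of $F$ into finitely many segments and arcs, each arc being analytic with nonzero curvature in its interior. Arrange that any arc ending at a corner is short enough for Step 2, and has no corner at its other end.

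Let the pieces $P_i$ be the convex hulls of the arcs and the individual endpoints of the segments. Represent the arcs at corners by Step 2, the other arcs by Proposition 3.1, and the points by the constant matrix $(1)$. Since $F=\operatorname{conv}\bigcup_iP_i$, the standard convex hull construction (Helton and Nie [10]) represents $F$ as
$$x=\sum_ix_i,\qquad\sum_i\tau_i=1,\qquad(\tau_i,x_i)\in\mathbf R_+(\{1\}\times P_i).$$

For $c$ outside finitely many rays, the maximizer is unique. It is either a nonexceptional interior point of one arc, or a corner whose normal cone has $c$ in its interior. Each piece containing the maximizer is then strictly complementary at $c$; give these pieces positive weights $\tau_i$. On every other piece $\ell_c$ is positive; give it weight zero and a positive definite certificate.

Since $\ell_c(x)=\sum_i(\tau_i\sigma_F(c)-\langle c,x_i\rangle)$, the resulting block diagonal matrices form a strictly complementary pair. A final application of Lemma 2.2 proves (i). □

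## References

[1] Alizadeh, F., J.-P. A. Haeberly, M. L. Overton. 1997. Complementarity and nondegeneracy in semidefinite programming. *Math. Programming* **77** 111–128.

[2] Ben-Tal, A., A. Nemirovski. 2001. *Lectures on Modern Convex Optimization*. SIAM, Philadelphia.

[3] Bochnak, J., M. Coste, M.-F. Roy. 1998. *Real Algebraic Geometry*. Springer, Berlin.

[4] Bodirsky, M., M. Kummer, A. Thom. 2022. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312.

[5] Bolte, J., A. Daniilidis, A. S. Lewis. 2011. Generic optimality conditions for semialgebraic convex programs. *Math. Oper. Res.* **36** 55–70.

[6] Bonnans, J. F., A. Shapiro. 2000. *Perturbation Analysis of Optimization Problems*. Springer, New York.

[7] Drusvyatskiy, D., H. Wolkowicz. 2017. The many faces of degeneracy in conic optimization. arXiv:1706.03705.

[8] Fawzi, H., J. Gouveia, P. A. Parrilo, J. Saunderson, R. R. Thomas. 2020. Lifting for simplicity: Concise descriptions of convex sets. arXiv:2002.09788.

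[9] Gouveia, J., P. A. Parrilo, R. R. Thomas. 2013. Lifts of convex sets and cone factorizations. *Math. Oper. Res.* **38** 248–264.

[10] Helton, J. W., J. Nie. 2009. Sufficient and necessary conditions for semidefinite representability of convex hulls and sets. *SIAM J. Optim.* **20** 759–791.

[11] Hu, H. 2026. On the singularity degree of Shor relaxations for 0-1 programs. arXiv:2607.12476.

[12] Lasserre, J. B. 2001. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.* **11** 796–817.

[13] Lombardi, H., D. Perrucci, M.-F. Roy. 2020. An elementary recursive bound for effective Positivstellensatz and Hilbert's 17th problem. *Mem. Amer. Math. Soc.* **263**(1277).

[14] Luo, Z.-Q., J. F. Sturm, S. Zhang. 1998. Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming. *SIAM J. Optim.* **8** 59–81.

[15] Nie, J. 2014. Optimality conditions and finite convergence of Lasserre's hierarchy. *Math. Programming* **146** 97–121.

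[16] Pataki, G. 2026. Strict complementarity in semidefinite programming, singularity degree, and the (dis)connection of forward and backward errors. arXiv:2607.12942.

[17] Pataki, G., L. Tunçel. 2001. On the generic properties of convex optimization problems in conic form. *Math. Programming* **89** 449–457.

[18] Reznick, B. 1978. Extremal PSD forms with few terms. *Duke Math. J.* **45** 363–374.

[19] Scheiderer, C. 2003. Sums of squares on real algebraic curves. *Math. Z.* **245** 725–760.

[20] Scheiderer, C. 2018. Semidefinite representation for convex hulls of real algebraic curves. *SIAM J. Appl. Algebra Geom.* **2** 1–25.

[21] Scheiderer, C. 2018. Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.* **2** 26–44.

[22] Scheiderer, C. 2021. Second-order cone representation for convex sets in the plane. arXiv:2004.04196.

[23] Sremac, S., H. J. Woerdeman, H. Wolkowicz. 2019. Error bounds and singularity degree in semidefinite programming. arXiv:1908.04357.

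[24] Sturm, J. F. 2000. Error bounds for linear matrix inequalities. *SIAM J. Optim.* **10** 1228–1248. For related lower bounds on the forward error of a given formulation, see [23].
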